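# Optimal Universal Proximal Gradient Methods via Secant Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We give one stochastic proximal method for minimizing $f+h$, with $h$ simple and convex, whose single output has the optimal convergence rate whether $f$ is nonconvex smooth, convex nonsmooth, or convex smooth. The method knows neither the class nor any problem parameter, and it never evaluates $f$. After $t$ gradient samples of variance $\sigma^2$, the expected stationarity error on smooth problems is $O(t^{-1/2}+\sqrt\sigma\,t^{-1/4})$. On convex problems with $\nu$-Hölder gradients and a bounded solution set, the expected objective gap is $O(t^{-(1+3\nu)/2}+\sigma t^{-1/2})$. There are no logarithmic factors, and the iterates are not assumed to be bounded. This answers a question of Wang and Yurtsever. The same method handles nonsmooth weakly convex $f$, and it attains the optimal noise exponents when the noise has only a $p$-th moment for an unknown $p\in(1,2]$. We also show that the growth condition in our convex result cannot be replaced by a bound on the initial distance.

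## 1 Introduction

This paper concerns the composite problem
$$\min_{x\in\mathbb R^d}F(x):=f(x)+h(x).\tag{1.1}$$
Here $h$ is proper, closed and convex, with computable values and proximal operator. The function $f$ is accessible only through unbiased stochastic (sub)gradients.

The best method for (1.1) traditionally depends on $f$. Smooth convex problems call for momentum, nonsmooth problems for decaying steps, and heavy-tailed nonconvex problems for clipping or normalization. Each choice involves constants that are seldom available.

Wang and Yurtsever [31] showed that one adaptive proximal gradient method converges for nonconvex smooth, convex Lipschitz and convex smooth $f$. Their stochastic bounds contain logarithmic factors, assume bounded steps or iterates, and need growing batches in the nonconvex case. Their accelerated rate comes from a second method, which requires a diameter bound and has no nonconvex guarantee. They leave the following question open:

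*Is there one method, given no problem parameters, that is optimal on all three classes at once?*

Running a convex and a nonconvex method side by side yields two points. Choosing between them is the difficulty, since values of $f$ are unavailable and the more stationary point may have a much larger objective gap.

### 1.1 Our Contributions

We answer the question with Algorithm 2, which uses at most $t$ gradient samples and returns one point $\hat x$. Let the gradient be $\nu$-Hölder with $\nu\in[0,1]$, and let the noise have $p$-th moment at most $\sigma^p$ with $p\in(1,2]$. None of these quantities is an input.

- For weakly convex $f$, including every smooth $f$, the expected stationarity error is
$$O\Big(t^{-\frac{1+3\nu}{4+4\nu}}+\sigma^{\frac p{3p-2}}\,t^{-\frac{p-1}{3p-2}}\Big)$$
(Theorem 1). No bound on steps, iterates or the domain is needed. For smooth $f$, both terms are optimal.
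- For convex $f$, the same point has the optimal gap $O(t^{-(1+3\nu)/2}+\sigma t^{-(p-1)/p})$ (Theorem 2). It suffices that the solution set be bounded or the oracle be exact. For $p<2$ on unbounded domains, the bound excludes an event of probability $O(t^{1-p})$.
- No method with the optimal noiseless stationarity rate has a vanishing stochastic convex bound in terms of smoothness, variance and initial distance alone (Theorem 3). Also, the logarithm in [31, Theorem 3] is tight for that algorithm, so removing it requires a different one (Theorem 4).

**Table 1.** Rates for $p=2$ with $t$ samples. Nonconvex rows give the square of the expected stationarity error.

| Class of $f$ | Universal method of [31], unit batch | Algorithm 2 | Ref. |
|---|---|---|---|
| Nonconvex, smooth | $\widetilde O(1/t+\sigma^2)$ | $O(1/t+\sigma/\sqrt t)$ | Cor. 1 |
| Weakly convex, Lipschitz | not covered | $O((1+\sigma)/\sqrt t)$ | Thm. 1 |
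| Convex, Lipschitz | $\widetilde O((1+\sigma)/\sqrt t)$ | $O((1+\sigma)/\sqrt t)$ | Cor. 2 |
| Convex, smooth | $\widetilde O(1/t+\sigma/\sqrt t)$ | $O(1/t^2+\sigma/\sqrt t)$ | Cor. 2 |

The main device is a *secant test*. We first compute an anchor that is nearly optimal if $f$ is convex. A nearly stationary point is then accepted only if the estimated slope of $F$ from the anchor to that point is sufficiently negative. Two final slope estimates remove the logarithmic cost of performing many tests.

Section 2 describes the method, Sections 3 and 4 give the upper bounds, and Section 5 gives the lower bounds. The proofs are in Appendices A–E.

### 1.2 Related Work

**Universal Convex Methods.** Nesterov [26] adapts to Hölder smoothness by line search. Stochastic universal methods [19, 28, 29] are optimal under bounded variance when a diameter is known. Without one, the methods of [21, 34] assume bounded or light-tailed noise and lose logarithmic factors. The method of [17] treats smooth problems using sampled function values and adaptive batches.

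**Adaptive Nonconvex Methods.** Davis and Drusvyatskiy [10] prove the rate $t^{-1/4}$ for weakly convex problems. For smooth unconstrained problems with heavy tails, normalized methods are optimal when $p$ is known and attain $t^{-(p-1)/(2p)}$ otherwise [16, 22]. Validating candidates on fresh samples goes back to [13]. It is used for parameter adaptation in [2, 20, 34] and recently in [15, 18], which treat smooth nonconvex problems under light tails and bounded variance, respectively.

**Adaptation to Convexity.** The methods of [14, 27] are accelerated on convex problems and also converge on nonconvex ones, but they compare exact objective values. The closest stochastic result is [31].

**Borrowed Ideas.** Our inner solver is a similar-triangles scheme [12] with an error accumulator modeled on [28]. Minimization over small balls appears in [8], searching for a distance scale in [6], and estimating function differences by gradients along a segment in [9]. The secant test is motivated by Ekeland's principle [11]. Theorem 3 uses the rare-event construction of [2, 7, 20]. A related failure specific to AdaGrad is shown in [25].

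## 2 Problem Setup

**Notation and Definitions.** The norm $\|\cdot\|$ is Euclidean, $[a]_+=\max\{a,0\}$, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for a random variable $X$. We fix $x_0\in\operatorname{dom}h$, assume $F^*:=\inf F>-\infty$, and put $\Delta_0=F(x_0)-F^*$.

**Assumption 1.** There are $\rho,L\ge0$, $\nu\in[0,1]$ and a subgradient selection $\nabla f$ such that, for all $x,y$,
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle-\tfrac\rho2\|y-x\|^2,\qquad\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu .$$

An $L$-smooth function has $\rho=L$ and $\nu=1$. A convex function has $\rho=0$. A $G$-Lipschitz weakly convex function has $L=2G$ and $\nu=0$.

**Assumption 2.** For some $p\in(1,2]$ and $\sigma\ge0$, a query at $x$ returns $g$ with $\mathbb Eg=\nabla f(x)$ and $\mathbb E\|g-\nabla f(x)\|^p\le\sigma^p$, conditionally on the past.

We write $q=(p-1)/p$. The symbol $\lesssim$ hides constants that depend on $p,\nu,L,\rho,\Delta_0$, on the hyperparameters $\gamma,\eta$, and in Section 4 on $D,\kappa$. They do not otherwise depend on $t$, $\sigma$ or $d$.

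For $\rho>0$, stationarity is measured by the gradient of the Moreau envelope [10]:
$$\mathcal M(x)=2\rho\,(x-u(x)),\qquad u(x)=\arg\min_u\{F(u)+\rho\|u-x\|^2\}.$$
We also use the slope of $F$ at scale $r$,
$$\psi_r(c)=\frac1r\Big(F(c)-\min_{\|u-c\|\le r}F(u)\Big)\ge0 .$$

**Algorithm Design.** The first building block is an accelerated method that stays in a ball by increasing its regularization. Each evaluation of $z_k(H)$ below is one proximal step. The doubling terminates because $z_k(H)\to c$ as $H\to\infty$.

---
**Algorithm 1** $\mathrm{Ball}(c,r,b)$, for $c\in\operatorname{dom}h$, $r>0$, $b\in\mathbb N$

Set $y_0=z_0=c$, $H_0=\gamma/\eta$, $E_0=H_0r^2$ and $A_k=k(k+1)/2$. For $k=1,\dots,b$:

1. Query $g_k$ at $x_k=(A_{k-1}y_{k-1}+kz_{k-1})/A_k$.
2. Let $z_k(H)=\arg\min_u\{\sum_{i\le k}i\langle g_i,u\rangle+A_kh(u)+\frac H2\|u-c\|^2\}$. Starting from $H=\max\{H_{k-1},E_{k-1}/r^2\}$, double $H$ until $\|z_k(H)-c\|\le r$. Set $H_k=H$ and $z_k=z_k(H)$.
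3. Query $g_k'$ at $y_k=(A_{k-1}y_{k-1}+kz_k)/A_k$.
4. Set $E_k=E_{k-1}+\big[k\langle g_k'-g_k,z_k-z_{k-1}\rangle-\frac{H_{k-1}}2\|z_k-z_{k-1}\|^2\big]_+$.

Return $y=y_b$, $\ s=H_br/A_b$ and $v=E_b/(rA_b)$.

---

The number $s$ certifies stationarity, and $v$ is the observable part of the error. Define
$$\varepsilon(r,b)=\frac{\gamma r}{\eta b^2}+Lr^\nu b^{-\frac{1+3\nu}2}+\sigma b^{-q}.$$

**Lemma 1.** *Suppose Assumptions 1 and 2 hold, and let $(y,s,v)=\mathrm{Ball}(c,r,b)$. Then $y\in\operatorname{dom}h$ and $\|y-c\|\le r$. There is a random variable $\xi\ge0$ such that, with $e=v+\xi$ and conditionally on the history before the call,*
$$\|\xi\|_p\lesssim\sigma b^{-q},\qquad\|e\|_p\lesssim\varepsilon(r,b).$$
*With $\bar e=e+6\rho r$, the following hold almost surely.*

- *(i) $s\le8(\psi_r(c)+\bar e)$.*
- *(ii) $F(y)\le F(c)-r\,(\psi_r(c)/16-2\bar e)$.*
- *(iii) If $\rho>0$, then $\|\mathcal M(c)\|\le8(s+\bar e)$.*
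- *(iv) If $\rho=0$ and a minimizer $x^*$ satisfies $\|c-x^*\|\le D$, then $F(y)-F^*\le sD^2/(2r)+e\max\{r,D\}$. In this case $s\le16e$ if $D\le r/8$, and $s\le2048e$ if $\|y-c\|\le r/32$.*

The second building block estimates a secant slope. For $x,y\in\operatorname{dom}h$ with $R=\|x-y\|>0$, let
$$\varphi_m(y,x)=\frac1R\Big(\frac1m\sum_{i=1}^m\big\langle\nabla f\big(y+\tfrac im(x-y)\big),x-y\big\rangle+h(x)-h(y)\Big).$$
Let $\mathrm{Slope}(y,x,m,k)$ be the same expression with each gradient replaced by the mean of $k$ fresh samples. Its *sampling error* is $|\mathrm{Slope}-\varphi_m|$. If $x=y$, we set $\mathrm{Slope}=-\infty$ and take the sampling error to be zero.

**Lemma 2.** *Under Assumptions 1 and 2, the sampling error has conditional $L^p$ norm $\lesssim\sigma(mk)^{-q}$. For $x\ne y$,*
$$-\frac{\rho R}{2m}\le\varphi_m(y,x)-\frac{F(x)-F(y)}R\le\frac{\rho R}{2m}+\frac{LR^\nu}m.$$

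The full method has three phases. Phase I computes the anchor $\bar y$. Phase II builds points $w_1,w_2,\dots$ with geometrically decreasing stationarity tolerances. Phase III chooses the output.

---
**Algorithm 2** Universal Proximal Method with Secant Tests

**Require:** $x_0\in\operatorname{dom}h$, any $\gamma,\eta>0$, and a budget $t\ge64$.

Let $n=2^\ell$ be the largest power of two not exceeding $t/64$. Set $\Lambda=(\ell+1)^3$, $m=\lceil n/\Lambda\rceil$, $\tau_i=2^{-i}\gamma$ and $\alpha=2^{-14}$.

**Phase I.**

1. For $i=0,\dots,\lfloor\sqrt\ell\rfloor$, compute $(y,s,v)=\mathrm{Ball}(x_0,2^i\eta,2^{-i}n)$. Stop with $y^\circ=y$ if $\|y-x_0\|\le2^i\eta/32$ or $s\le32v$. If no stage stops, set $y^\circ=x_0$.
2. If $y^\circ\ne x_0$ and $\|y^\circ-x_0\|\cdot\mathrm{Slope}(x_0,y^\circ,n,1)\le\gamma\eta$, set $\bar y=y^\circ$. Otherwise set $\bar y=x_0$.

**Phase II.** Set $I=0$, $w_0=\bar y$ and $m_0=m$. For $T=1,2,4,\dots,n$, perform the following *round* with $\tau=\tau_{I+1}$.

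3. For each integer $j\ge0$, put $r=2^{-j}\eta\tau/\gamma$, $K=\eta^2/r^2$ and $b=T/(2^jK)$. If $b\ge1$, run this *trial*:
   - Set $c_0=\bar y$. For $0\le i<K$, let $c_{i+1}$ be the point returned by $\mathrm{Ball}(c_i,r,b)$.
   - Draw one uniform index from each block $\{0\},\{1\},\{2,3\},\dots,\{K/2,\dots,K-1\}$.
   - For each drawn index $i$, the candidate $c_i$ *passes* if a fresh call $\mathrm{Ball}(c_i,r,m)$ returns $s\le\tau$ and $\mathrm{Slope}(\bar y,c_i,m+i,1)\le-\alpha\tau$.
4. If some candidate passed in this round, take the first such $c_i$, increase $I$ by one, and store $w_I=c_i$ and $m_I=m+i$.

**Phase III.**

5. Compute $\varphi'=\mathrm{Slope}(\bar y,w_I,m_I,\lceil n/m_I\rceil)$. Let $J$ be the largest $i\in\{1,\dots,I\}$ with $\tau_i\ge\Lambda\varphi'$, or $J=0$ if there is none.
6. Compute $\varphi''=\mathrm{Slope}(\bar y,w_J,m_J,\lceil n/m_J\rceil)$. Return $\hat x=w_J$ if $\varphi''\le0$, and $\hat x=w_I$ otherwise.

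---

**Remark 1.** The method uses at most $t$ gradient samples. On a fixed problem it uses $O(t\log t)$ proximal steps in expectation (Appendix B.3). Running it with budgets $64,128,\dots$ and reporting the latest output removes the need to know $t$, at the cost of a constant factor.

## 3 Convergence Analysis in the Nonconvex Setting

The best split of a budget between the number $K$ of balls and the effort $b$ per ball depends on $\nu$, $p$ and $\sigma$. Trying every split would cost a logarithmic factor. Phase II instead derives the split from the tolerance already reached. The next lemma shows that this tolerance keeps halving until it reaches
$$U(T):=T^{-\frac{1+3\nu}{4+4\nu}}+(\sigma T^{-q})^{\frac1{1+2q}}.$$
Put $\bar\Delta=\Delta_0+2\gamma\eta+\rho\eta^2$.

**Lemma 3.** *Suppose Assumptions 1 and 2 hold and $t\ge(\sigma/\gamma)^{2/q}$. There is a constant $C\lesssim1$ with the following property. If $F(\bar y)-F^*\le\bar\Delta$ and round $T$ has $\tau\ge C\,U(T)$, then some candidate passes in that round with conditional probability at least $3/4$.*

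**Theorem 1.** *Suppose Assumptions 1 and 2 hold with $\rho>0$. Let $\hat x$ be returned by Algorithm 2 with any $\gamma,\eta>0$. Then for every $t\ge\max\{64,(\sigma/\gamma)^{2/q}\}$,*
$$\mathbb E\|\mathcal M(\hat x)\|\lesssim t^{-\frac{1+3\nu}{4+4\nu}}+\sigma^{\frac p{3p-2}}\,t^{-\frac{p-1}{3p-2}}.$$

For smooth $f$, this also bounds the gradient mapping $\mathcal G_\beta(x)=\big(x-\operatorname{prox}_{\beta h}(x-\beta\nabla f(x))\big)/\beta$.

**Corollary 1.** *Suppose $f$ is $L$-smooth and Assumption 2 holds with $p=2$. For every fixed $\beta>0$ and all $t\ge\max\{64,(\sigma/\gamma)^4\}$,*
$$\big(\mathbb E\|\mathcal G_\beta(\hat x)\|\big)^2\lesssim\frac1t+\frac\sigma{\sqrt t}.$$

**Remark 2.** For $\nu=1$, Theorem 1 matches the dimension-free lower bounds for exact gradients [5], for bounded variance [1], and for $p<2$ [22, 33], the last being stated for zero-respecting methods. For $\nu=0$ and $p=2$, it recovers the rate of [10]. We do not claim that the first term is optimal for $\nu<1$.

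## 4 Convergence Analysis in the Convex Setting

We now take $\rho=0$. In place of bounded iterates, we use a condition on the problem.

**Assumption 3.** There are a minimizer $x^*$ and constants $D\ge\|x_0-x^*\|$ and $\kappa\ge0$ such that
$$\sigma\,(\|x-x^*\|-D)\le\kappa\,(F(x)-F^*)\qquad\text{for all }x\in\operatorname{dom}h.$$

This holds with $\kappa=0$ if $\operatorname{dom}h$ is bounded, or if $\sigma=0$ and a minimizer exists. It also holds whenever the solution set is nonempty and bounded. Indeed, take $D$ so that all minimizers lie in the open ball of radius $D$ about $x^*$. Then $F-F^*\ge\delta>0$ on the boundary sphere, and convexity gives the condition with $\kappa=\sigma D/\delta$. The proofs use the condition only at points generated by the method, so a trajectory bound like that of [31] also suffices, with $\kappa=0$.

The first lemma shows that the anchor is nearly optimal. The second shows that Phases II and III lose little.

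**Lemma 4.** *Under Assumptions 1–3 with $\rho=0$, we have $\mathbb E[F(\bar y)-F^*]\lesssim\varepsilon(\eta,n)$.*

**Lemma 5.** *Under Assumptions 1 and 2 with $\rho=0$, there is a random variable $\zeta\ge0$ with $\|\zeta\|_p\lesssim\sigma n^{-q}$ such that $F(\hat x)\le F(\bar y)+\zeta\|\hat x-\bar y\|$.*

**Theorem 2.** *Suppose Assumptions 1–3 hold with $\rho=0$. Let $\hat x$ be returned by Algorithm 2 with any $\gamma,\eta>0$ and $t\ge64$. If $p=2$ or $\kappa=0$, then*
$$\mathbb E[F(\hat x)-F^*]\lesssim t^{-\frac{1+3\nu}2}+\sigma\,t^{-\frac{p-1}p}.$$
*In the remaining case, the same bound holds for $\mathbb E[(F(\hat x)-F^*)\mathbf 1_\Omega]$, where $\Omega$ is an event with $\mathbb P(\Omega^c)\lesssim\kappa^pt^{1-p}$.*

Taking $\nu=0$ and $\nu=1$ gives the two convex classes of [31].

**Corollary 2.** *Suppose $f$ is convex and Assumptions 2 and 3 hold with $p=2$. Then $\mathbb E[F(\hat x)-F^*]\lesssim(1+\sigma)/\sqrt t$ if $f$ is Lipschitz, and $\mathbb E[F(\hat x)-F^*]\lesssim1/t^2+\sigma/\sqrt t$ if $f$ is smooth.*

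**Remark 3.** Both terms in Theorem 2 are optimal in high dimension, even on a ball and with all parameters known [23, 24, 30].

## 5 Lower Bounds

One might hope to keep only the initial distance in Assumption 3. This is incompatible with Theorem 1 for every algorithm.

**Theorem 3.** *Let $d=1$, $h=0$, $x_0=0$, $t\ge1$ and $0<\epsilon\le1/2$. There are convex, $1$-smooth, $\epsilon$-Lipschitz functions $f_0,f_1$ with $f_0(0)-\min f_0\le1$ and $\arg\min f_1=\{0\}$, and an unbiased oracle for $f_1$ of variance at most $8\epsilon^2t$, with the following property. If a randomized method with at most $t$ gradient queries achieves $\mathbb E|f_0'(\hat x)|\le\epsilon/2$ from exact gradients of $f_0$, then on $f_1$ it has*
$$\mathbb E[f_1(\hat x)-\min f_1]\ge3/32.$$

For a method with noiseless guarantee $C/\sqrt t$, take $\epsilon=2C/\sqrt t$. At the fixed variance bound $32C^2$, its worst-case convex gap does not tend to zero, even when it starts at the minimizer.

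The next result shows that a sharper analysis cannot remove the logarithm from [31, Theorem 3]. With unit hyperparameters, that method is
$$x_{k+1}=\operatorname{prox}_{h/S_k}(x_k-g_k/S_k),\qquad S_1=1,\qquad S_{k+1}^2=S_k^2(1+\|x_{k+1}-x_k\|^2).$$

**Theorem 4.** *For every $t\ge2$, there is a problem with $f(x)=x$, $\operatorname{dom}h\subseteq[0,1]$ and noise bounded by $2$ on which this method satisfies*
$$\mathbb E\Big[F\Big(\frac1t\sum_{k=1}^tx_{k+1}\Big)-F^*\Big]=\sqrt{\frac{\log t}{8t}}.$$

## 6 Conclusion

One proximal method can return a point that is optimal in gradient-sample complexity for nonconvex smooth, convex nonsmooth and convex smooth problems. It needs no knowledge of the class, the smoothness or the noise tails. The result is theoretical: the method has several phases, and its constants are large and unoptimized.

Three questions remain. Can a single-loop method achieve the same guarantees? Can the exceptional event in Theorem 2 be removed for $p<2$? What is the best possible dependence on the unknown parameters?

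## A Auxiliary Lemmas

**Lemma 6.** *For $p\in(1,2]$ and martingale differences $X_1,\dots,X_b$ in $\mathbb R^d$,*
$$\mathbb E\max_{k\le b}\Big\|\sum_{i\le k}X_i\Big\|^p\le C_p\sum_{i\le b}\mathbb E\|X_i\|^p,$$
*where $C_p$ depends only on $p$.*

This standard bound combines Doob's inequality [32], Burkholder's square-function inequality in Hilbert space [4], and $(\sum a_i^2)^{p/2}\le\sum|a_i|^p$.

**Lemma 7.** *Let $E_{-1}=E_0>0$, $a,\beta_k\ge0$ and $d_k\in[0,2]$. Suppose that for $k=1,\dots,b$,*
$$0\le E_k-E_{k-1}\le\big[ad_k^{1+\nu}+\beta_kd_k-E_{k-2}d_k^2/2\big]_+ .$$
*Then $E_b\le7B$, where $B=E_0+4ab^{(1-\nu)/2}+(\sum_k\beta_k^2)^{1/2}$.*

*Proof.* Every increment is at most $4a+2\beta_k\le2B$. The indices with $E_{k-2}<B$ form an initial segment, at whose end $E_k\le5B$. Each later increment is at most
$$[ad_k^{1+\nu}-Bd_k^2/4]_++[\beta_kd_k-Bd_k^2/4]_+ .$$
The first term vanishes if $d_k\ge b^{-1/2}$, and otherwise it is at most $ab^{-(1+\nu)/2}\le B/(4b)$. The second is at most $\beta_k^2/B$. The later increments therefore sum to at most $5B/4$. ∎

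**Lemma 8.** *In Algorithm 1, $\|z_k(H/2)-c\|\le2\|z_k(H)-c\|$.*

*Proof.* Let $a=z_k(H)-c$ and $a'=z_k(H/2)-c$. The optimality conditions and monotonicity of $\partial h$ give $\langle a'-2a,a-a'\rangle\ge0$. Hence $2\|a\|^2+\|a'\|^2\le3\|a\|\|a'\|$, that is, $(2\|a\|-\|a'\|)(\|a\|-\|a'\|)\le0$. ∎

## B Proofs for Section 2

### B.1 Proof of Lemma 1

All $x_k,y_k,z_k$ lie in $\operatorname{dom}h$ and within distance $r$ of $c$. Put $\delta_k=\nabla f(x_k)-g_k$ and $\delta_k'=\nabla f(y_k)-g_k'$. Define
$$P_k=\sum_{i\le k}i\big(\langle\delta_i,z_{i-1}-c\rangle+\langle\delta_i',z_i-z_{i-1}\rangle\big),\qquad Q_k=\sum_{i\le k}i\delta_i,$$
$$N=\max_{k\le b}|P_k|/r+\max_{k\le b}\|Q_k\|,\qquad\xi=N/A_b .$$

**Moments.** The point $z_i$ is fixed before $g_i'$ is drawn, so $P_k$ and $Q_k$ are martingales. Lemma 6 gives $\|N\|_p\lesssim\sigma b^{1+1/p}$, and hence $\|\xi\|_p\lesssim\sigma b^{-q}$.

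Set $E_{-1}=E_0$. We have $H_{k-1}\ge E_{k-2}/r^2$ and $y_k-x_k=\frac2{k+1}(z_k-z_{k-1})$. Lemma 7 thus applies with
$$d_k=\|z_k-z_{k-1}\|/r,\qquad a=2Lr^{1+\nu}b^{1-\nu},\qquad\beta_k=kr\|\delta_k-\delta_k'\|.$$
Since $(\sum\beta_k^2)^{1/2}\le(\sum\beta_k^p)^{1/p}$, it yields
$$\|E_b\|_p\lesssim\gamma r^2/\eta+Lr^{1+\nu}b^{3(1-\nu)/2}+\sigma rb^{1+1/p}.$$
Dividing by $rA_b$ and adding the bound on $\xi$ gives $\|e\|_p\lesssim\varepsilon(r,b)$.

**Basic inequality.** Let
$$\Phi_k(u)=\sum_{i\le k}i\big(f(x_i)+\langle g_i,u-x_i\rangle+h(u)\big)+\frac{H_k}2\|u-c\|^2 .$$
This function is $H_k$-strongly convex with minimizer $z_k$, and $\Phi_0(z_0)=0$. Since $H_k\ge H_{k-1}$,
$$\Phi_k(z_k)-\Phi_{k-1}(z_{k-1})\ge\frac{H_{k-1}}2\|z_k-z_{k-1}\|^2+k\big(f(x_k)+\langle g_k,z_k-x_k\rangle+h(z_k)\big).\tag{B.1}$$
Assumption 1 gives
$$\begin{aligned}f(y_k)&\le f(x_k)+\langle\nabla f(y_k),y_k-x_k\rangle+\tfrac\rho2\|y_k-x_k\|^2,\\-f(y_{k-1})&\le-f(x_k)+\langle\nabla f(x_k),x_k-y_{k-1}\rangle+\tfrac\rho2\|x_k-y_{k-1}\|^2 .\end{aligned}$$
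Both distances are at most $2rk/A_k$. Also $A_k(y_k-x_k)=k(z_k-z_{k-1})$ and $A_{k-1}(x_k-y_{k-1})=k(z_{k-1}-x_k)$. Multiply the two inequalities by $A_k$ and $A_{k-1}$, add them, and use convexity of $h$:
$$\begin{aligned}A_kF(y_k)-A_{k-1}F(y_{k-1})\le{}&k\big(f(x_k)+\langle g_k,z_k-x_k\rangle+h(z_k)\big)+k\langle g_k'-g_k,z_k-z_{k-1}\rangle\\&+k\langle\delta_k',z_k-z_{k-1}\rangle+k\langle\delta_k,z_{k-1}-x_k\rangle+4\rho kr^2 .\end{aligned}$$
By (B.1), the first line on the right is at most $\Phi_k(z_k)-\Phi_{k-1}(z_{k-1})+E_k-E_{k-1}$. For $u\in\operatorname{dom}h$, strong convexity and Assumption 1 give
$$\Phi_k(z_k)+\frac{H_k}2\|u-z_k\|^2\le A_kF(u)+\frac{H_k}2\|u-c\|^2+\sum_{i\le k}i\langle\delta_i,x_i-u\rangle+\frac{\rho A_k}2(\|u-c\|+r)^2 .$$
Sum the one-step inequalities and insert this bound. The noise terms add up to $P_k+\langle Q_k,c-u\rangle$, so for all $k\le b$,
$$\begin{aligned}A_k(F(y_k)-F(u))\le{}&\frac{H_k}2\big(\|u-c\|^2-\|u-z_k\|^2\big)+E_b+N\max\{r,\|u-c\|\}\\&+\rho A_k\big(4r^2+\tfrac12(\|u-c\|+r)^2\big).\end{aligned}\tag{B.2}$$
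Put $W=rA_b\bar e$. For $\|u-c\|\le r$, this implies
$$A_k(F(y_k)-F(u))\le\frac{H_k}2\big(\|u-c\|^2-\|u-z_k\|^2\big)+W.\tag{B.3}$$

**A doubling index.** If $H_b\le E_b/r^2$, then $s\le v\le e$, and all the asserted bounds on $s$ hold. Otherwise, let $k$ be the first index with $H_k=H_b$. Then $k\ge1$ and $H_k>\max\{H_{k-1},E_{k-1}/r^2\}$, so step $k$ doubled $H$. By Lemma 8,
$$H_k=H_b=:H,\qquad\|z_k-c\|>r/2.\tag{B.4}$$
We may therefore assume (B.4) whenever we bound $s$.

**(i).** Taking $u=c$ in (B.3) gives $Hr^2/8\le A_br\psi_r(c)+W$. Divide by $rA_b$.

**(ii).** Let $u^*$ minimize $F$ on the ball, and put $u=c+(u^*-c)/8$. Since $F+\frac\rho2\|\cdot\|^2$ is convex, $F(u)\le F(c)-r\psi_r(c)/8+\rho r^2/16$. By (B.3) at index $b$, we have $F(y)\le F(u)+rs/128+r\bar e$. Now insert (i).

**(iii).** The function $\Psi=F+\rho\|\cdot-c\|^2$ is $\rho$-strongly convex with minimizer $u(c)$. Let $R=\|y-u(c)\|$, so that $\|\mathcal M(c)\|\le2\rho(R+r)$. The claim is immediate if $R\le r$.

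Otherwise, put $u=y+\frac rR(u(c)-y)$. Then $\Psi(u)\le\Psi(y)-\rho rR/2$, so $F(y)-F(u)\ge\rho rR/2-\rho r^2$. Since $\|u-c\|\le2r$, (B.2) gives $F(y)-F(u)\le2rs+2re+8.5\rho r^2$. Hence $\|\mathcal M(c)\|\le8s+8e+40\rho r$.

**(iv).** Here $\bar e=e$. The gap bound is (B.2) at index $b$ with $u=x^*$. If $D\le r/8$, then (B.3) and (B.4) with $u=x^*$ give $Hr^2/16\le W$, that is, $s\le16e$.

For the last claim, translate so that $c=0$. Suppose that $\|y_b\|\le r/32$ and $Hr^2>2048W$. We apply (B.3) three times.

1. At index $b$ with $u=y_b$, it gives $\|y_b-z_b\|^2\le\|y_b\|^2+2W/H\le2(r/32)^2$. Thus $\|z_b\|\le5r/64$.
2. At index $b$ with $u=y_k$, it gives $A_b(F(y_b)-F(y_k))\le H\langle z_b,y_k\rangle+W\le\frac5{64}Hr^2+W$.
3. At index $k$ with $u=y_b$, it gives
$$\tfrac7{64}Hr^2\le\tfrac H2\big(\|y_b-z_k\|^2-\|y_b\|^2\big)\le A_k(F(y_b)-F(y_k))+W\le\tfrac5{64}Hr^2+2W.$$

Therefore $Hr^2\le64W$, a contradiction. ∎

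### B.2 Proof of Lemma 2

The moment bound follows from Lemma 6. Let $u_i=y+\frac im(x-y)$. By Assumption 1,
$$\frac{\langle\nabla f(u_{i-1}),x-y\rangle}m-\frac{\rho R^2}{2m^2}\le f(u_i)-f(u_{i-1})\le\frac{\langle\nabla f(u_i),x-y\rangle}m+\frac{\rho R^2}{2m^2}.$$
Sum over $i$. The right and left gradient sums differ by $\langle\nabla f(x)-\nabla f(y),x-y\rangle/m\le LR^{1+\nu}/m$. Dividing by $R$ finishes the proof. ∎

### B.3 Cost of Algorithm 2

In every trial, $K$ and $b$ are powers of two and $K\le n$. There are $\ell+1$ rounds, at most $\ell+1$ trials per round, and at most $\ell+1$ blocks per trial. So at most $\Lambda\le8n$ candidates are tested. The sample counts are as follows.

- Phase I uses at most $5n$.
- The paths use at most $\sum_T\sum_j2T/2^j\le8n$.
- Testing $c_i$ uses at most $3m+i$. The drawn indices of a trial sum to at most $2K\le2T/2^j$, so all tests use at most $3\Lambda m+8n\le35n$.
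- Phase III uses at most $6n$, since $m_i\le2n$.

The total is at most $54n\le t$.

A call to Ball uses at most $b+\log_2(H_b/H_0)$ proximal steps. By Lemma 1(i), $H_b\le8A_b\big((F(c)-F^*)/r^2+\bar e/r\big)$. All radii lie in $[\eta/\sqrt n,\eta n]$. Lemma 1(ii) and (C.2) below then show that $\mathbb EH_b$ is polynomially bounded in $t$. By Jensen's inequality, each of the at most $t$ calls makes $O(\log t)$ doublings in expectation.

## C Proofs for Section 3

We first name the error terms used here and in Appendix D.

- $Z_0$ is $\|y^\circ-x_0\|$ times the sampling error in Step 2.
- $Z_*$ is the largest sampling error in Phase II.
- $Z'$ and $Z''$ are the sampling errors of $\varphi'$ and $\varphi''$.
- $e_*$ is the largest value of $e$ among the test calls $\mathrm{Ball}(c_i,r,m)$.

Empty maxima are zero. There are at most $\Lambda$ tests, each with $r\le\eta$, and $m\ge n/\Lambda$. Lemmas 1 and 2 therefore give
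$$\begin{gathered}\|Z_*\|_p\lesssim\Lambda^{1/p}\sigma m^{-q}\le\Lambda\sigma n^{-q},\qquad\|Z'\|_p+\|Z''\|_p\lesssim\sigma n^{-q},\\\mathbb EZ_0\lesssim2^{\sqrt\ell}\sigma n^{-q},\qquad\mathbb Ee_*\lesssim\Lambda\,\varepsilon(\eta,m)\le\Lambda^3\varepsilon(\eta,n).\end{gathered}\tag{C.1}$$
Since $\|y^\circ-x_0\|^2\le4^{\sqrt\ell}\eta^2\le2n\eta^2$, Step 2 and Lemma 2 ensure
$$F(\bar y)-F^*\le\Delta_0+\gamma\eta+\rho\eta^2+Z_0.\tag{C.2}$$
If $t\ge(\sigma/\gamma)^{2/q}$, then $\sigma n^{-q}\lesssim n^{-q/2}$. Each term of $\varepsilon(\eta,n)$ is then smaller than $U(n)$ by a fixed positive power of $n$, and so is $1/n$. Hence
$$\Lambda^32^{\sqrt\ell}\,\varepsilon(\eta,n)+1/m\lesssim U(n).\tag{C.3}$$

### C.1 Proof of Lemma 3

Condition on the history before the round. Let $j$ be the least nonnegative integer such that
$$2^{j-13}\gamma\eta>\bar\Delta,\qquad(6\rho+L\eta^{\nu-1})\,2^{-j}\eta/\gamma\le2^{-16}.$$
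Thus $2^j\lesssim1$. The trial with this index has
$$rK\tau=2^j\gamma\eta,\qquad(6\rho+L\eta^{\nu-1})r\le2^{-16}\tau,\qquad b=T\tau^2/(8^j\gamma^2).\tag{C.4}$$

**The errors are small.** Since $U(T)\ge T^{-1/2}$, we have $b\ge C^2/(8^j\gamma^2)$. So the trial is run if $C$ is large. Substituting the values of $r$ and $b$ gives
$$\frac{\varepsilon(r,b)}\tau\lesssim\frac1{b^2}+\Big(\frac{U(T)}\tau\Big)^{2+2\nu}+\Big(\frac{U(T)}\tau\Big)^{1+2q}\lesssim\frac1C .$$
By (C.3), also $\varepsilon(r,m)+1/m\lesssim U(n)\le U(T)\le\tau/C$. The hidden constants do not depend on $C$.

Let $e_l$ be the error of the call $\mathrm{Ball}(c_l,r,b)$. Let $X_l$ be $e_l$ minus its conditional mean given the history before that call. By Lemma 6,
$$\Big\|\max_{1\le i\le K}\frac1i\Big|\sum_{l<i}X_l\Big|\Big\|_p\le\sum_{k\ge0}2^{-k}\Big\|\max_{i\le\min\{2^{k+1},K\}}\Big|\sum_{l<i}X_l\Big|\Big\|_p\lesssim\varepsilon(r,b)\sum_{k\ge0}2^{-kq}.$$
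The conditional means are also $\lesssim\varepsilon(r,b)$. For large $C$, Markov's inequality and (C.4) show that, with probability at least $23/24$,
$$\sum_{l<i}(e_l+6\rho r)\le2^{-14}\tau i\qquad\text{for all }i\le K.\tag{C.5}$$

**A good block exists.** Assume (C.5). Call a block *good* if the average of $\psi_r(c_l)$ over it is at most $2^{-7}\tau$. Suppose that $i\ge1$ lies in the first good block, or that $i=K$ and no block is good. The preceding blocks contain at least $i/2$ indices, so $\sum_{l<i}\psi_r(c_l)\ge2^{-8}\tau i$. Summing Lemma 1(ii) gives
$$F(c_i)-F(\bar y)\le-ri\,(2^{-12}\tau-2^{-13}\tau)=-2^{-13}\tau ri.\tag{C.6}$$
For $i=K$, this decrease exceeds $\bar\Delta$ by (C.4), which is impossible. So a good block exists.

**Its candidate passes.** Let $i$ be the index drawn from the first good block. With probability at least $7/8$, we have $\psi_r(c_i)\le\tau/16$. For large $C$, its test call has $\bar e\le\tau/16$ with probability at least $23/24$. On these events, Lemma 1(i) gives $s\le\tau$.

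If $i=0$, the secant test passes by convention. Otherwise, $R=\|c_i-\bar y\|\le ri$, so (C.6) gives $(F(c_i)-F(\bar y))/R\le-2\alpha\tau$. With $m+i$ nodes, the upper error in Lemma 2 is at most
$$\frac{\rho r}2+Lr^\nu m^{\nu-1}\le\frac{\rho r}2+L\eta^{\nu-1}\Big(r+\frac\eta m\Big)\le\frac{\alpha\tau}2$$
for large $C$. The sampling error is at most $\alpha\tau/2$ with probability at least $23/24$, again for large $C$. Then the secant test passes.

The four failure probabilities sum to at most $1/4$. ∎

### C.2 Proof of Theorem 1

Let $\mathcal E=\{Z_0\le\gamma\eta\}$. This event is determined before Phase II, and on it $F(\bar y)-F^*\le\bar\Delta$ by (C.2). Let $\Theta_T$ be the value of $\tau_I$ after round $T$, with $\Theta_{1/2}=\gamma$.

On $\mathcal E$, either $\Theta_{T/2}<2C\,U(T)$, or Lemma 3 shows that the tolerance halves with probability at least $3/4$. Therefore
$$\mathbb E[\Theta_T\mathbf 1_{\mathcal E}]\le\tfrac58\,\mathbb E[\Theta_{T/2}\mathbf 1_{\mathcal E}]+2C\,U(T).$$
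We have $U(T/2)\le\sqrt2\,U(T)$ and $5\sqrt2/8<1$, so iterating gives $\mathbb E[\Theta_n\mathbf 1_{\mathcal E}]\lesssim U(n)$. Moreover, $\mathbb P(\mathcal E^c)\lesssim\mathbb EZ_0\lesssim U(n)$ by (C.1) and (C.3). As $\Theta_n\le\gamma$, the final index satisfies $\mathbb E\tau_I\lesssim U(n)$.

For $i\ge1$, the point $w_i$ passed a test with $s\le\tau_i$ and $r\le\eta\tau_i/\gamma$. Lemma 1(iii) gives $\|\mathcal M(w_i)\|\lesssim\tau_i+e_*$. For $i=0$, the inequality $\|\mathcal M(\bar y)\|^2\le4\rho(F(\bar y)-F^*)$ and (C.2) give $\|\mathcal M(w_0)\|\lesssim\tau_0+Z_0$.

If $J<I$, then $\tau_J=2\tau_{J+1}<2\Lambda\varphi'$. The estimate $\varphi'$ uses the same nodes as the test that $w_I$ passed, so $\varphi'\le Z_*+Z'$. For either possible output,
$$\|\mathcal M(\hat x)\|\lesssim\tau_I+\Lambda(Z_*+Z')+e_*+Z_0 .$$
By (C.1) and (C.3), the expectation is $\lesssim U(n)$. The theorem follows from $n>t/128$ and $1/(1+2q)=p/(3p-2)$. ∎

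### C.3 Proof of Corollary 1

Take $\rho=L>0$, $\nu=1$ and $\beta_0=1/(2L)$. Optimality gives $u(x)=\operatorname{prox}_{\beta_0h}(x-\beta_0\nabla f(u(x)))$. By nonexpansiveness, this point is within $\|x-u(x)\|/2$ of $\operatorname{prox}_{\beta_0h}(x-\beta_0\nabla f(x))$. Hence $\|\mathcal G_{\beta_0}(x)\|\le\frac32\|\mathcal M(x)\|$.

The quantity $\|\mathcal G_\beta(x)\|$ is nonincreasing in $\beta$, while $\beta\|\mathcal G_\beta(x)\|$ is nondecreasing [3, Theorem 10.9]. So $\|\mathcal G_\beta(x)\|\le\max\{1,\beta_0/\beta\}\|\mathcal G_{\beta_0}(x)\|$. Now apply Theorem 1. ∎

## D Proofs for Section 4

### D.1 Proof of Lemma 4

Write $\varepsilon_n=\varepsilon(\eta,n)$. If Phase I stops at stage $i$, either stopping condition implies $s\le2048e$. Lemma 1(iv) then gives $F(y^\circ)-F^*\lesssim2^ie$. Since $\varepsilon(2^i\eta,2^{-i}n)\le8^i\varepsilon_n$,
$$\mathbb E[F(y^\circ)-F^*]\lesssim\varepsilon_n\sum_i16^i\,\mathbb P(\text{stage }i\text{ is reached})+\mathbb P(\text{no stage stops}).\tag{D.1}$$
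For $n$ below any fixed constant, the number of stages is bounded and $1\lesssim\varepsilon_n$. The lemma then follows from (D.1), because $\bar y\in\{y^\circ,x_0\}$. So we may assume that $n$ exceeds a sufficiently large constant.

Let $i_0$ be the least $i\ge0$ with $2^i\eta\ge128D$. Suppose that a stage $i\ge i_0$, of radius $r$, does not stop. Then $32v<s\le16(v+\xi)$, so $v<\xi$. This is impossible if $\sigma=0$. If $\sigma>0$, Lemma 1(iv) gives $F(y)-F^*\le2re\le4r\xi$. On the other hand,
$$\|y-x^*\|-D\ge r/32-2D\ge r/64 .$$
Assumption 3 therefore forces $256\kappa\xi\ge\sigma$. By Markov's inequality, this has conditional probability $\lesssim\kappa^p(2^{-i}n)^{1-p}$.

For large $n$, we have $2^{-i}n\ge\sqrt n$, and this probability is at most $\pi:=n^{-(p-1)/4}\le1/32$. Stage $i\ge i_0$ is thus reached with probability at most $\pi^{i-i_0}$. The probability that no stage stops is at most $\pi^{\sqrt\ell-i_0}\le n^{-2}$. It follows that
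$$\mathbb E[F(y^\circ)-F^*]\lesssim\varepsilon_n,\qquad\mathbb E\|y^\circ-x_0\|\lesssim1,\qquad\mathbb EZ_0\lesssim\sigma n^{-q}.$$

For large $n$, we also have $L\|y^\circ-x_0\|^{1+\nu}/n\le\gamma\eta/2$. By Lemma 2, Step 2 can then reject $y^\circ\neq x_0$ only if $F(y^\circ)-F^*+Z_0>\gamma\eta/2$. This has probability $\lesssim\varepsilon_n$, and a rejection leaves the gap $\Delta_0$. ∎

### D.2 Proof of Lemma 5

Set
$$\zeta=Z'+Z''+\frac{Z_*+Z''}{\alpha\Lambda}.$$
By (C.1), $\|\zeta\|_p\lesssim\sigma n^{-q}$. There is nothing to prove if $\hat x=\bar y$, so assume otherwise. For $w_i\ne\bar y$, write $\phi_i=\varphi_{m_i}(\bar y,w_i)$. Since $\rho=0$, Lemma 2 gives $F(w_i)\le F(\bar y)+\phi_i\|w_i-\bar y\|$.

If $\varphi''\le0$, then $\hat x=w_J$ and $\phi_J\le Z''\le\zeta$.

If $\varphi''>0$, then $\hat x=w_I$ and $w_J\ne\bar y$. In particular $J\ge1$, so $\tau_J\ge\Lambda\varphi'$. The point $w_J$ passed its secant test on the same nodes, so
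$$0<\varphi''\le-\alpha\tau_J+Z_*+Z''.$$
Hence $\phi_I\le\varphi'+Z'\le\tau_J/\Lambda+Z'\le\zeta$. ∎

### D.3 Proof of Theorem 2

Write $\hat\Delta=F(\hat x)-F^*$ and $\Delta_y=F(\bar y)-F^*$. If $\sigma=0$, then $\zeta=0$ and Lemmas 4 and 5 give the claim. Otherwise, Assumption 3 gives
$$\|\hat x-\bar y\|\le2D+\frac\kappa\sigma(\hat\Delta+\Delta_y).$$
On $\Omega=\{2\kappa\zeta\le\sigma\}$, Lemma 5 therefore yields $\hat\Delta\le3\Delta_y+4D\zeta$. By Lemma 4,
$$\mathbb E[\hat\Delta\mathbf 1_\Omega]\lesssim\varepsilon(\eta,n)\lesssim t^{-\frac{1+3\nu}2}+\sigma t^{-q}.$$
Markov's inequality gives $\mathbb P(\Omega^c)\lesssim\kappa^pn^{1-p}$, and $\Omega^c$ is empty if $\kappa=0$.

Finally, let $p=2$. Every candidate lies within $rK=\eta\sqrt K\le\eta\sqrt n$ of $\bar y$. Thus
$$\mathbb E[\hat\Delta\mathbf 1_{\Omega^c}]\le\mathbb E\Delta_y+\eta\sqrt n\cdot\frac{2\kappa}\sigma\,\mathbb E\zeta^2\lesssim\varepsilon(\eta,n)+\frac{\sigma}{\sqrt n}.\qquad∎$$

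## E Proofs for Section 5

### E.1 Proof of Theorem 3

Let $\operatorname{clip}$ denote projection onto $[-\epsilon,\epsilon]$, and put $R=1/(2\epsilon)$. Define
$$f_0'(x)=\operatorname{clip}(x-R-\epsilon),\qquad f_1'(x)=\operatorname{clip}(x).$$
Both functions are convex, $1$-smooth and $\epsilon$-Lipschitz, and $f_0(0)-\min f_0=\frac12+\frac{\epsilon^2}2\le1$.

Let $\pi=1/(2t)$. At each query, the oracle for $f_1$ independently returns $f_0'(x)$ with probability $1-\pi$, and $f_0'(x)+(f_1'(x)-f_0'(x))/\pi$ otherwise. It is unbiased, with variance at most $4\epsilon^2/\pi=8\epsilon^2t$.

Since $|f_0'|=\epsilon$ on $(-\infty,R]$, the method returns $\hat x>R$ on $f_0$ with probability at least $1/2$. On $f_1$, the first $t$ oracle coins all select $f_0'$ with probability $(1-\pi)^t\ge1/2$, and on that event the two runs coincide. So $\hat x>R$ with probability at least $1/4$. At such a point, $f_1(\hat x)-\min f_1\ge\epsilon R-\epsilon^2/2\ge3/8$. ∎

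### E.2 Proof of Theorem 4

Let $a=\sqrt{\log t/(2t)}$, let $h$ be the indicator of $[0,a]$, and start at $x_1=0$. Let $g_k$ equal $3$ or $-1$ with equal probability.

Every step has length at most $a$, so $S_k^2\le(1+a^2)^t\le\sqrt t$ for $k\le t$. Thus $1/S_k\ge t^{-1/4}\ge a$. It follows that $x_{k+1}=0$ when $g_k=3$, and $x_{k+1}=a$ when $g_k=-1$. Since $F(x)=x$ on $[0,a]$, the expected gap of the average is $a/2$. ∎
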